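\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact complexity of the relaxed Peaceman-Rachford splitting method\\ for two maximal strongly monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the relaxed Peaceman-Rachford method, with stepsize $\gamma$ and relaxation parameter $\theta$, for two maximal $\beta$-strongly monotone operators. Monteiro and Sim proved a pointwise rate for $\theta<2+\gamma\beta$ and an ergodic rate for $\theta\le2+\gamma\beta$. Under their hypotheses, we compute the exact worst-case residual of the $k$-th iterate for every $k$ if $\theta\ge1+\gamma\beta$, and for all $k$ beyond an explicit threshold if $\theta>1+\gamma\beta/2$. For the remaining $\theta$ the formula is asymptotically exact. We also find the optimal constants in the ergodic bounds. For $\beta>0$, the worst-case distance from the last iterate to the solution has order exactly $k^{-1/4}$ if $\theta<2+\gamma\beta$, and $k^{-1/8}$ if $\theta=2+\gamma\beta$. At this endpoint the worst-case residual has order $k^{-1/4}$, while for two subdifferentials the residual is $o(1/k)$.
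\end{abstract}

\section{Introduction}

Let $A$ and $B$ be maximal $\beta$-strongly monotone operators, where $\beta\ge0$. The subject of this paper is the inclusion
\begin{equation}\label{incl}
0\in(A+B)(u)
\end{equation}
and its solution by the relaxed Peaceman-Rachford (PR) splitting method
\begin{equation}\label{PR}
u_k=J_{\gamma A}(x_{k-1}),\qquad v_k=J_{\gamma B}(2u_k-x_{k-1}),\qquad x_k=x_{k-1}-\theta(u_k-v_k),
\end{equation}
where $\gamma,\theta>0$ and $J_M=(I+M)^{-1}$. The choice $\theta=1$ gives the Douglas-Rachford (DR) method. Since $u_k-v_k\in\gamma A(u_k)+\gamma B(v_k)$, the natural residual is $\|u_k-v_k\|$. We write $\mu=\gamma\beta$, and $d_0$ for the distance from $x_0$ to the fixed points of the iteration.

We begin with earlier work on the case $\beta=0$. For $\theta<2$ the residual is $O(1/\sqrt k)$ \cite{DY1,HY}. Exact bounds were later found by the performance estimation technique of \cite{DT}: see Lieder \cite[Theorem 4.9]{Lieder} for Krasnoselskii-Mann iterations, Gu and Yang \cite{GY} for the proximal point method, and \cite{AZ} for the DR method. The worst cases in these results are scaled rotations of the plane.

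For $\beta>0$, convergence for $\theta<2+\mu$ was shown in \cite{DF}; unequal moduli are treated in \cite{DP}. Monteiro and Sim \cite{MS} proved convergence at $\theta=2+\mu$ as well. Their complexity results are an $O(1/\sqrt k)$ pointwise bound for $\theta<2+\mu$ and an $O(1/k)$ ergodic bound for $\theta\le 2+\mu$. When $1+\mu/2\le\theta<2+\mu$, Lieder's theorem improves the pointwise constant, because the iteration map is averaged. It gives no rate at the endpoint. Sim \cite{Sim} studies $\theta\ge2+\mu$, with a rate analysis that involves an asymptotic quantity computed from the generated sequences. For strongly convex functions and $\theta<2$, Davis and Yin \cite{DY2} bound the distance to the solution by $o(k^{-1/2})$ for the best iterate and by $o(k^{-1/4})$ for the last one. Linear rates are available under additional Lipschitz assumptions \cite{DY2,Gis}, which we do not make.

Our main result, Theorem \ref{thm:exact}, replaces the pointwise bound of \cite{MS} by an equality. If $\theta\ge1+\mu/2+\min\{\mu/2,1/(2\mu),1/k\}$, then the largest value of $\|u_k-v_k\|^2/d_0^2$ over all instances is
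\[
\max_{0\le y\le(1+\mu)^{-2}}\ g(y)\left[1-\theta(2+\mu-\theta)g(y)-4\theta\mu y^2\right]^{k-1},
\qquad g(y)=4y\,(1-(1+2\mu)y).
\]
For the other parameters we prove only that this expression is asymptotically exact. The endpoint $\theta=2+\mu$ is covered by the equality, and there the worst-case residual is asymptotic to $d_0\,[2/(\ee\mu(2+\mu)k)]^{1/4}$ when $\mu>0$.

Three further results complete the picture. Theorem \ref{thm:erg} gives the ergodic bounds of \cite{MS} with optimal constants. Theorem \ref{thm:dist} determines the worst-case order of the distance from $u_k$ to the solution, which is polynomially worse than that of the averaged iterate. Theorem \ref{thm:sub} shows that, for two strongly convex functions, the last iterate attains the ergodic rate on the whole interval $(0,2+\mu]$.

The analysis in \cite{MS} rests on a hybrid proximal extragradient framework, and its rates use the two monotonicity inequalities through their sum. We combine them with weights that depend, implicitly, on $k$. To do so we describe one step of the method by a convex subset of the plane, which is the scaled relative graph of \cite{RHY} in suitable coordinates, and we select a supporting line of this set. The resulting inequality need not even imply nonexpansiveness, but it yields the exact bound at iteration $k$.

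Section \ref{sec:not} fixes notation. Section \ref{sec:fp} proves residual bounds for general fixed point iterations. Section \ref{sec:PR} derives the pointwise and ergodic complexity of \eqref{PR}. Section \ref{sec:last} deals with the distance to the solution and with subdifferentials, and Section \ref{sec:con} summarizes the results.

\section{Basic concepts and notation}\label{sec:not}

Here we collect the conventions used below.

The letter $\cX$ denotes a real Hilbert space. All our examples are finite-dimensional, so the results are unchanged if only Euclidean spaces are allowed. We regard $\C^n$ as a real space with inner product $\ip{x}{x'}=\re(x^*x')$. For a sequence $\{z_i\}$ we put $\Delta z_i=z_{i+1}-z_i$, and we set $1/0=\infty$.

An operator $M:\cX\rightrightarrows\cX$ is (maximal) $\beta$-strongly monotone if $M-\beta I$ is (maximal) monotone. Every monotone operator has a maximal monotone extension, and the resolvent of a maximal monotone operator is single-valued and defined everywhere \cite{BC}. The normal cone operator of a closed convex set $H$ is $N_H$. Note that $N_{\{0\}}$ is maximal $\beta$-strongly monotone for every $\beta$. The enlargement $M^{[\varepsilon]}(u)$ consists of all $a$ such that $\ip{a-a'}{u-u'}\ge-\varepsilon$ whenever $a'\in M(u')$.

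To a map $T:\cX\to\cX$ we attach the set
\[
\cP(T):=\left\{\left(\frac{\|Tx-Tx'\|^2}{\|x-x'\|^2},\ \frac{\|(I-T)x-(I-T)x'\|^2}{\|x-x'\|^2}\right):x\ne x'\right\}\subset\R^2 .
\]
It is the image of the scaled relative graph of $T$ under $z\mapsto(|z|^2,|1-z|^2)$.

\section{Residual bounds for fixed point iterations}\label{sec:fp}

Throughout this section $T:\cX\to\cX$ has a fixed point $x^*$, and $x_{i+1}=Tx_i$. The first subsection bounds the residual when $\cP(T)$ lies in a half-plane. The second applies this bound to averaged maps.

\subsection{A bound from one linear inequality}

For $\rho=n/(n+1)$, the next result is the bound of \cite{GY,Lieder}. Its proof follows the pattern of the certificates in \cite{AZ,GY}. The new feature is that $\rho$ is free.

\begin{theorem}\label{thm:fp}
Let $n\ge1$ be an integer and let $\rho,\delta>0$ satisfy $\rho+\delta\ge1$. If
\begin{equation}\label{half}
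\frac{np}{\rho}+\frac q\delta\le n+1
\end{equation}
for all $(p,q)\in\cP(T)$, then $\|\Delta x_n\|^2\le\rho^n\delta\,\|x_0-x^*\|^2$.
\end{theorem}

\begin{proof}
We may assume that $x^*=0$. Put
\[
X_i=\frac{\|x_i\|^2}{\rho^i},\qquad D_i=\frac{\|\Delta x_i\|^2}{\delta\rho^i},\qquad s_i=X_i-X_{i+1},\qquad\lambda=n\delta+\rho-1 .
\]
Condition \eqref{half} for the pairs $(x_i,0)$ and $(x_{i+1},x_i)$ gives
\begin{equation}\label{Pi}
P_i:=X_i+ns_i-D_i\ge0,\qquad
\|\Delta x_{i+1}-\Delta x_i\|^2\le\delta^2\rho^i\left[(n+1)D_i-nD_{i+1}\right].
\end{equation}
These inequalities are trivial when the two points of a pair coincide. Expanding a square, we have
\begin{align*}
0\le{}&\|\Delta x_{i+1}-\rho\Delta x_i+\delta x_{i+1}\|^2\\
={}&\rho\|\Delta x_{i+1}-\Delta x_i\|^2+(1-\rho)\left(\|\Delta x_{i+1}\|^2-\rho\|\Delta x_i\|^2\right)+\delta^2\|x_{i+1}\|^2\\
&+\delta\left(\|x_{i+2}\|^2-\|x_{i+1}\|^2-\|\Delta x_{i+1}\|^2\right)-\rho\delta\left(\|x_{i+1}\|^2-\|x_i\|^2+\|\Delta x_i\|^2\right).
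\end{align*}
Inserting the second inequality of \eqref{Pi} and dividing by $\delta\rho^{i+1}$, we obtain
\[
Q_i:=\lambda D_i-(\lambda+\delta)D_{i+1}+\delta X_{i+1}+s_i-\rho s_{i+1}\ge0 .
\]
Let $\Gamma:=n(\lambda+\delta)+\rho=(n+1)\lambda+1$. We claim that
\begin{equation}\label{cert}
\sum_{i=0}^{n-1}\left[(i+1)Q_i+(\lambda-i\delta)P_i\right]+\rho P_n=\Gamma\,(X_0-D_n).
\end{equation}
On the left, the coefficient of $D_i$ is $(i+1)\lambda-i(\lambda+\delta)-(\lambda-i\delta)=0$ for $i<n$, and that of $D_n$ is $-\Gamma$. The terms in which the $X_i$ appear explicitly add up to
\[
(n\delta+\rho)X_n+\lambda\sum_{i<n}X_i=\Gamma X_n+\lambda\sum_{i<n}(i+1)s_i .
\]
After this substitution, $s_n$ has coefficient $-n\rho+n\rho=0$, and each $s_i$ with $i<n$ has coefficient
\[
(i+1)\lambda+(i+1)-i\rho+n(\lambda-i\delta)=\Gamma .
\]
Since $X_n+\sum_{i<n}s_i=X_0$, this proves \eqref{cert}.

For $i<n$ we have $\lambda-i\delta\ge\delta+\rho-1\ge0$. Thus the left side of \eqref{cert} is nonnegative and $\Gamma>0$. Hence $D_n\le X_0$.
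\end{proof}

\subsection{Averaged maps}

The condition $\rho+\delta\ge1$ excludes short steps. We handle these by grouping several steps into one.

\begin{proposition}\label{prop:av}
Let $\kappa>0$ and $m=\lceil\kappa\rceil$. If $p+\kappa q\le1$ for all $(p,q)\in\cP(T)$, then
\[
\|x_k-x_{k-1}\|^2\le\frac{\|x_0-x^*\|^2}{\ee\,\kappa\,(k+1-2m)}\qquad\forall k\ge2m .
\]
\end{proposition}

\begin{proof}
Adding the hypothesis over $m$ steps and using the Cauchy-Schwarz inequality shows that $p+(\kappa/m)q\le1$ on $\cP(T^m)$. Let $n=\lfloor k/m\rfloor-1\ge1$. Theorem \ref{thm:fp} applies to $T^m$ with $\rho=n/(n+1)$ and $\delta=m/(\kappa(n+1))$. As $\rho^{n+1}\le1/\ee$, it gives
\begin{equation}\label{block}
\|x_{m(n+1)}-x_{mn}\|^2\le\frac{m}{\ee\kappa n}\|x_0-x^*\|^2 .
\end{equation}
The hypothesis also gives $\kappa\|\Delta x_{i+1}-\Delta x_i\|^2\le\|\Delta x_i\|^2-\|\Delta x_{i+1}\|^2$. Let $l=m(n+1)-1\le k-1$. For $mn\le i\le l$ we have $l-i\le\kappa$, so the Cauchy-Schwarz inequality yields
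$\|\Delta x_i-\Delta x_l\|^2\le\|\Delta x_i\|^2-\|\Delta x_l\|^2$. Equivalently, $\ip{\Delta x_i}{\Delta x_l}\ge\|\Delta x_l\|^2$. Summing over these $i$, we get
\[
m\|\Delta x_{k-1}\|\le m\|\Delta x_l\|\le\|x_{m(n+1)}-x_{mn}\| .
\]
The result follows from \eqref{block} and $mn\ge k+1-2m$.
\end{proof}

\section{The relaxed Peaceman-Rachford splitting method}\label{sec:PR}

In this section we first describe one step of \eqref{PR}. We then obtain its pointwise complexity in Theorem \ref{thm:exact} and Corollary \ref{cor:rates}, and its ergodic complexity in Theorem \ref{thm:erg}.

For the rest of the paper we make the assumptions of \cite{MS}:
\begin{itemize}
\item[B0)] $A,B:\cX\rightrightarrows\cX$ are maximal $\beta$-strongly monotone, with $\beta\ge0$;
\item[B1)] inclusion \eqref{incl} has a solution.
\end{itemize}
We abbreviate
\[
\mu=\gamma\beta,\qquad \ell=1+\mu,\qquad\theta_0=1+\mu/2,\qquad\eta=2+\mu-\theta,\qquad r_k=u_k-v_k .
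\]
Let $u(x)=J_{\gamma A}(x)$, $v(x)=J_{\gamma B}(2u(x)-x)$ and $Tx=x-\theta(u(x)-v(x))$. The fixed points of $T$ are the points $x^*=u^*+\gamma a^*$ with $a^*\in A(u^*)\cap(-B(u^*))$, and they satisfy $u(x^*)=v(x^*)=u^*$. They do not depend on $\theta$ and form a nonempty closed convex set. We let $x^*$ be the one nearest to $x_0$, so that $d_0=\|x_0-x^*\|$. For given $\beta,\gamma,\theta$, define
\[
R_k:=\sup\ \|r_k\|/d_0,
\]
where the supremum is over all $(\cX,A,B,x_0)$ satisfying B0, B1 and $d_0>0$. In this notation, \cite[Theorem 4.6]{MS} states that $R_k^2\le2/(k\min\{\theta,\eta\})$ if $\eta>0$.

Call a triple $(x,u,v)$ of vectors \emph{admissible} if both quantities
\[
\Phi_A(x,u,v):=\ip xu-\ell\|u\|^2,\qquad\Phi_B(x,u,v):=\ip{2u-x}{v}-\ell\|v\|^2
\]
are nonnegative. By B0, every triple $(x-x',u(x)-u(x'),v(x)-v(x'))$ is admissible. For any triple, with $r=u-v$ and $\Phi=\Phi_A+\Phi_B$, expansion gives
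\begin{align}
\Phi&=\ip xr-\|r\|^2-\mu\left(\|u\|^2+\|v\|^2\right),\label{id1}\\
2\theta\Phi&=\|x\|^2-\|x-\theta r\|^2-\theta\eta\|r\|^2-\theta\mu\|u+v\|^2 .\label{id2}
\end{align}
In particular, $T$ is nonexpansive if $\eta\ge0$. With $\Phi_k:=\Phi(x_{k-1}-x^*,u_k-u^*,v_k-u^*)\ge0$, we also have
\begin{equation}\label{diss}
2\theta\Phi_k+\theta\eta\|r_k\|^2+\theta\mu\|u_k+v_k-2u^*\|^2=\|x_{k-1}-x^*\|^2-\|x_k-x^*\|^2 .
\end{equation}

We next introduce the instances that will turn out to be extremal. Let
\[
\D:=\{j\in\C:\re j\ge\ell|j|^2\},\qquad G(j):=2j(1-j).
\]
For $j$ in the disk $\D$, the triple $(1,j,j(2j-1))$ is admissible, with $r=G(j)$ and $u+v=2j^2$. On the circle $\partial\D$ this triple has $\Phi=0$, and $y=|j|^2$ ranges over $[0,\ell^{-2}]$. Hence, by \eqref{id2}, for $j\in\partial\D$ we have
\begin{equation}\label{gh}
\begin{aligned}
|G(j)|^2&=g(y):=4y\,(1-(1+2\mu)y),\\
|1-\theta G(j)|^2&=h(y):=1-\theta\eta\,g(y)-4\theta\mu y^2 .
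\end{aligned}
\end{equation}
Each nonzero $j\in\partial\D$ equals $1/(\ell+\ii s)$ for some $s\in\R$. The instance
\begin{equation}\label{rot}
\cX=\C,\qquad\gamma A=\gamma B=(\mu+\ii s)I
\end{equation}
satisfies B0 and B1, and for it $r_k=G(j)(1-\theta G(j))^{k-1}x_0$.

The following lemma shows that the scalar triples account for all admissible ones. It can be viewed as a combination of the composition rule of \cite{RHY} with the Grace-Walsh-Szeg\H{o} coincidence theorem. We give a direct proof.

\begin{lemma}\label{lem:C}
Let $\cC$ be the set of pairs $(\|x-\theta r\|^2,\theta^2\|r\|^2)$, where $(x,u,v)$ is an admissible triple in some Hilbert space, $\|x\|=1$ and $r=u-v$. Then $\cC$ is convex, $\cP(T)\subset\cC$, and
\begin{equation}\label{Cdisk}
\cC=\left\{\left(|1-\theta G(j)|^2,\ \theta^2|G(j)|^2\right):j\in\D\right\}.
\end{equation}
\end{lemma}

\begin{proof}
The inclusion $\cP(T)\subset\cC$ follows by homogeneity. For convexity, scale two triples by $\sqrt\lambda$ and $\sqrt{1-\lambda}$ and take their orthogonal direct sum. The inclusion $\supset$ in \eqref{Cdisk} was noted above.

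For the converse, take an admissible triple with $\|x\|=1$, and let $p=x-2u$, $q=x-2r$ and $t=\|q\|$. Admissibility is equivalent to
\begin{equation}\label{pq}
\ell\|p\|^2+\mu-1\le2\mu\ip xp,\qquad\ell t^2+(\mu-1)\|p\|^2\le2\mu\ip pq .
\end{equation}
Choose $\zeta\in\C$ with $|\zeta|^2=t$, $\re(\zeta^2)=\ip xq$ and $\re\zeta\ge0$. Then $\|tx+q\|=2\sqrt t\,\re\zeta$. Multiplying the first inequality in \eqref{pq} by $t$ and adding the second, we get
\[
(\|p\|^2+t)(\ell t+\mu-1)\le2\mu\ip p{tx+q}\le4\mu\|p\|\sqrt t\,\re\zeta\le2\mu(\|p\|^2+t)\re\zeta .
\]
Therefore $\ell|\zeta|^2+\mu-1\le2\mu\re\zeta$. (If $p=q=0$, this is the first inequality in \eqref{pq}.) This says that $j=(1-\zeta)/2$ lies in $\D$. Since $1-2G(j)=\zeta^2$, the pairs $(x,x-2r)$ and $(1,1-2G(j))$ have the same Gram matrix. So do $(x,r)$ and $(1,G(j))$, which proves \eqref{Cdisk}.
\end{proof}

We can now state the main result.

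\begin{theorem}[Exact pointwise complexity]\label{thm:exact}
Let $\beta\ge0$, $\gamma,\theta>0$ and $k\ge1$, and let $g,h$ be as in \eqref{gh}. Then
\begin{equation}\label{exact}
R_k^2\ \ge\ \max_{0\le y\le\ell^{-2}}g(y)\,h(y)^{k-1}.
\end{equation}
Equality holds, and the worst case is attained by an instance \eqref{rot}, whenever
\begin{equation}\label{cond}
\theta\ \ge\ \theta_0+\min\left\{\frac\mu2,\ \frac1{2\mu},\ \frac1k\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $n=k-1$. By the maximum modulus principle, the nonzero polynomial $G(1-\theta G)^n$ attains its largest modulus on $\D$ at some $j\in\partial\D$, and $G(j)\ne0$. By \eqref{gh}, $y=|j|^2>0$ is a maximizer in \eqref{exact}. The corresponding instance \eqref{rot} has $0$ as its only fixed point, and this proves \eqref{exact}. For $k=1$, equality follows from Lemma \ref{lem:C}.

Let $n\ge1$, and put $\rho=h(y)>0$ and $\delta=\theta^2g(y)>0$. By Lemma \ref{lem:C}, the point $(\rho,\delta)$ maximizes $p^nq$ over the convex set $\cC$. The first-order optimality condition says exactly that \eqref{half} holds on $\cC$, and hence on $\cP(T)$. If $\rho+\delta\ge1$, Theorem \ref{thm:fp} gives $\theta^2\|r_k\|^2\le\rho^n\delta\,d_0^2$, which is the desired upper bound. It remains to derive $\rho+\delta\ge1$ from \eqref{cond}.

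Suppose first that $\theta\ge\theta_0+\mu/2=\ell$. Define $u\in\C$ by $\theta u=(1+\ii\sqrt n)/(n+1)$. Then $\re u=\theta|u|^2$, so the triple $(1,u,0)$ is admissible and $(n/(n+1),1/(n+1))\in\cC$. By maximality and the arithmetic-geometric mean inequality,
\[
\frac{n^n}{(n+1)^{n+1}}\le\rho^n\delta\le\frac{n^n}{(n+1)^{n+1}}(\rho+\delta)^{n+1},
\]
and so $\rho+\delta\ge1$.

Suppose now that $\theta<\ell$. Then $\eta>1$, and $\alpha:=\theta-\eta=2(\theta-\theta_0)$ satisfies $0<\alpha<\mu$. By \eqref{gh}, $\rho+\delta-1=\theta\alpha g(y)-4\theta\mu y^2$. Thus we must show that
\begin{equation}\label{need}
1/y\ge1+2\mu+\mu/\alpha .
\end{equation}
If $\alpha\ge1/\mu$, this follows from $1/y\ge\ell^2$. Otherwise \eqref{cond} gives $2/k\le\alpha<\min\{\mu,1/\mu\}\le1$. Inequality \eqref{half} at the point $(1,0)\in\cC$ gives $1-\rho\le1/k$. Using $\eta>1$, $y\le\ell^{-2}$ and $2\theta\ge\ell$, we find
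\[
\frac1k\ge1-\rho\ge\theta g(y)+4\theta\mu y^2=4\theta y(1-\ell y)\ge\frac{4\theta\mu y}{\ell}\ge2\mu y .
\]
Hence $1/y\ge2\mu k\ge4\mu/\alpha$. This implies \eqref{need}, because $\mu/\alpha\ge1$ and $2\mu/\alpha\ge2\mu$.
\end{proof}

\begin{corollary}\label{cor:rates}
The following statements hold.
\begin{itemize}
\item[(a)] If $0<\theta<2+\mu$ and $m=\lceil\eta/\theta\rceil$, then
\[
R_k^2\le\frac1{\ee\,\theta\eta\,(k+1-2m)}\quad\forall k\ge2m,\qquad\lim_{k\to\infty}kR_k^2=\frac1{\ee\,\theta\eta}.
\]
\item[(b)] If $\mu>0$ and $1+\mu\le\theta\le2+\mu$, then $R_k^4\le2/(\ee\,\theta\mu(k-1))$ for all $k\ge2$. For $\theta=2+\mu$,
\[
\lim_{k\to\infty}kR_k^4=\frac2{\ee\,\mu(2+\mu)}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
(a) By \eqref{id2}, Proposition \ref{prop:av} applies with $\kappa=\eta/\theta$ and gives the upper bound. For $y=1/(4\theta\eta k)$ we have $kg(y)\to1/(\theta\eta)$ and $h(y)=1-1/k+O(k^{-2})$. The limit now follows from \eqref{exact}.

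(b) Condition \eqref{cond} holds, $0\le g(y)\le4y$, and $0\le h(y)\le\exp(-4\theta\mu y^2)$. Hence
\[
R_k^4\le\max_{y\ge0}\,16y^2\exp\left(-8\theta\mu(k-1)y^2\right)=\frac2{\ee\,\theta\mu(k-1)} .
\]
When $\eta=0$, taking $y=(8\theta\mu k)^{-1/2}$ in \eqref{exact} gives the limit.
\end{proof}

Three comments are in order. First, the proof of (a) shows that the ratio of the two sides of \eqref{exact} tends to one even when \eqref{cond} fails. The iteration count that follows from \cite[Theorem 4.6]{MS} is asymptotically too large by the factor $2\ee\max\{\theta,\eta\}\ge\ee(2+\mu)$. For $\theta\ge\theta_0$, the asymptotic upper bound in (a) can also be read off from \cite{Lieder}.

Second, some lower bound on $\theta$ is needed for equality in \eqref{exact}. On $\cX=\R$, let
\begin{equation}\label{huber}
\gamma A=\mu I+N_{[-c,c]},\qquad B=N_{\{0\}},\qquad x_0=1,\qquad c=\frac1{\ell+(k-1)\theta}.
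\end{equation}
Then $d_0=1$ and $r_1=\dots=r_k=c$. For $\mu=0$, $\theta=1/4$ and $k=2$ we get $R_2\ge4/5$, whereas the right side of \eqref{exact} is $(3/4)^2$.

Third, there is no rate to look for when $\theta>2+\mu$. In that case $h(y)>1$ for small $y>0$, so the iterates for \eqref{rot} with large $s$ and $x_0\ne0$ are unbounded. For generic $x_0$ no coordinate of these iterates vanishes, so this conflicts with Corollary 4.7 in the arXiv version of \cite{Sim}. We use no result of that paper.

We turn to the ergodic complexity. Let $a_i=(x_{i-1}-u_i)/\gamma\in A(u_i)$ and $b_i=(2u_i-x_{i-1}-v_i)/\gamma\in B(v_i)$. Let $\bar u_k,\bar v_k,\bar a_k,\bar b_k$ be the averages over $i=1,\dots,k$, and put
\[
\varepsilon_k'=\frac1k\sum_{i=1}^k\ip{a_i-\beta u_i}{u_i-\bar u_k},\qquad
\varepsilon_k''=\frac1k\sum_{i=1}^k\ip{b_i-\beta v_i}{v_i-\bar v_k}.
\]
According to \cite[Theorem 4.8]{MS}, we have $\bar a_k\in A^{[\varepsilon_k']}(\bar u_k)$ and $\bar b_k\in B^{[\varepsilon_k'']}(\bar v_k)$. That theorem also contains the first bound in \eqref{erg} below, and the second with a constant between $3$ and $9/2$ in place of $2$. Our upper bound adapts the telescoping argument of \cite{MSv}.

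\begin{theorem}[Optimal ergodic bounds]\label{thm:erg}
Let $0<\theta\le2+\mu$. For every $k\ge1$,
\begin{equation}\label{erg}
\gamma\|\bar a_k+\bar b_k\|=\|\bar u_k-\bar v_k\|\le\frac{2d_0}{k\theta},\qquad\varepsilon_k'+\varepsilon_k''\le\frac{2d_0^2}{k\gamma\theta}.
\end{equation}
For any such $\beta,\gamma,\theta$, if $2$ is replaced by a smaller constant, then a single instance in the plane violates both bounds for all large $k$.
\end{theorem}

\begin{proof}
The first bound follows from $\gamma(a_i+b_i)=r_i$, $k\theta(\bar u_k-\bar v_k)=x_0-x_k$ and $\|x_i-x^*\|\le d_0$. Let a hat denote the deviation of a term from its average over $i=1,\dots,k$. The definitions give $\gamma k(\varepsilon_k'+\varepsilon_k'')=\sum_i\Phi(\hat x_{i-1},\hat u_i,\hat v_i)$. Put $c_i=(x_{i-1}+x_i)/2$, with average $\bar c_k$. By \eqref{id2},
\begin{equation}\label{ergid}
2\theta\gamma k(\varepsilon_k'+\varepsilon_k'')=2\sum_{i=1}^k\ip{c_i-\bar c_k}{x_{i-1}-x_i}-V_k=\|x_0-\bar c_k\|^2-\|x_k-\bar c_k\|^2-V_k,
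\end{equation}
where $V_k=\theta\sum_i(\eta\|\hat r_i\|^2+\mu\|\hat u_i+\hat v_i\|^2)$. Centering does not increase a sum of squares, so \eqref{diss} gives
$0\le V_k\le d_0^2-\|x_k-x^*\|^2$. Since $\|x_0-\bar c_k\|\le2d_0$, the second bound follows.

For optimality, take $\cX=\C$, $H=\{u:\re u\ge0\}$, $\gamma A=(\mu+\ii s)I+N_H$, $B=N_{\{0\}}$ and $x_0=1$. The fixed points of $T$ form the ray $(-\infty,0]$, so $x^*=0$ and $d_0=1$. Write
\[
j=1/(\ell+\ii s)=|j|\ee^{-\ii\psi},\qquad z=1-\theta j=|z|\ee^{\ii\omega}.
\]
As $s\to\infty$ we have $\psi\uparrow\pi/2$, $s\omega\to\theta$ and $|z|=1+O(s^{-2})$. If $jx\in H$, then $Tx=zx$. Hence $x_n=z^n$ for $n=\lfloor(\psi+\pi/2)/\omega\rfloor$, and $\sigma:=|x_n+1|$ tends to $0$ as $s\to\infty$.

Fix a large $s$. Since $-1$ is a fixed point, $|x_k+1|\le\sigma$ for all $k\ge n$. For these $k$ we have $|x_0-x_k|\ge2-\sigma$ and $V_k\le2\sigma$. Moreover, $\limsup_k|\bar c_k+1|\le\sigma$. Thus the lower limit of \eqref{ergid} is at least $(2-\sigma)^2-4\sigma^2-2\sigma$. As $\sigma$ is arbitrarily small, neither constant can be reduced.
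\end{proof}

\section{On the last iterate in the strongly monotone case}\label{sec:last}

In this section $\mu>0$ and $0<\theta\le2+\mu$, so \eqref{incl} has a unique solution $u^*$. The first subsection determines the worst-case order of $\|u_k-u^*\|$. The second shows that faster rates hold for subdifferentials. All unspecified constants are positive and depend only on $\mu$ and $\theta$.

\subsection{Distance to the solution}

Summing \eqref{diss} shows that $(\bar u_k+\bar v_k)/2$ is within $d_0/(2\sqrt{\theta\mu k})$ of $u^*$. The same is true of the best of the points $(u_i+v_i)/2$ with $i\le k$. The last iterate can be much farther away. Let $E_k$ be the supremum of $\|u_k-u^*\|/d_0$ over the instances in the definition of $R_k$.

\begin{theorem}\label{thm:dist}
We have $E_k^2\le R_k/\mu$ for every $k\ge1$. As $k\to\infty$,
\[
E_k=\Theta(k^{-1/4})\quad\text{if }\theta<2+\mu,\qquad E_k=\Theta(k^{-1/8})\quad\text{if }\theta=2+\mu .
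\]
\end{theorem}

\begin{proof}
By \eqref{id1}, $\mu\|u_k-u^*\|^2\le\ip{x_{k-1}-x^*}{r_k}\le d_0\|r_k\|$. Together with Corollary \ref{cor:rates}, this gives the upper bounds. For the lower bounds we use $k$ slow rotations whose phases align after $k-1$ steps, coupled weakly to one extra coordinate. Let $p=2$ if $\eta>0$ and $p=4$ if $\eta=0$, and let $k$ be large.

\smallskip\noindent\emph{Step 1: the rotations.}
For real $\sigma$, the point $j=\sigma/(\ell\sigma+\ii)$ lies on $\partial\D$. As $\sigma\to0$ we have $1-\theta G(j)=1+2\ii\theta\sigma+O(\sigma^2)$, and $|1-\theta G(j)|=1+O(\sigma^p)$ by \eqref{gh}. Hence there is a constant $K$ such that, for every small $\omega>0$, some $j\in\partial\D$ satisfies
\[
|j|\le1/4,\qquad|1-\theta G(j)-\ee^{\ii\omega}|\le K\omega^p .
\]
Put $n=\lceil2\pi(4Kk)^{1/p}\rceil$ and $\omega_l=2\pi l/(nk)$ for $l=1,\dots,k$, and choose such a $j_l$ for each $\omega_l$. On $\C^k$, define the diagonal matrices
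\[
U=\operatorname{diag}(\ee^{\ii\omega_l}),\quad J=\operatorname{diag}(j_l),\quad T_0=I-\theta G(J),\quad S=I-2J,\quad V=I-2\ell J .
\]
Then $\|T_0-U\|\le1/(4k)$ and $\|S^{-1}\|\le2$. Since $\re j_l=\ell|j_l|^2$, the matrix $V$ is unitary and $\|S\|\le1$. For the same reason,
\begin{equation}\label{pert}
\ip{x}{Jx+Vz}-\ell\|Jx+Vz\|^2=\ip xz-\ell\|z\|^2\qquad\forall x,z\in\C^k .
\end{equation}
Let $\phi=k^{-1/2}(1,\dots,1)$. Parseval's identity for the discrete Fourier transform of length $nk$ gives, for any complex $c_0,\dots,c_{k-1}$,
\begin{equation}\label{pars}
\Big\|\sum_{t=0}^{k-1}c_tU^t\phi\Big\|^2\le\frac1k\sum_{l=1}^{nk}\Big|\sum_{t=0}^{k-1}c_t\,\ee^{2\pi\ii lt/(nk)}\Big|^2=n\sum_{t=0}^{k-1}|c_t|^2 .
\end{equation}

\smallskip\noindent\emph{Step 2: the operators.}
Let $\nu=\mu/(72\theta\ell n)$ and $\tau=\sqrt{\nu/(2\ell)}$. For large $k$ we have $\nu\le1/(16\ell)$. For $x\in\C^k$, put $\xi=\phi^*x\in\C$ and
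\[
Px=Jx+\nu\xi V\phi,\qquad w=x-2Px=Sx-2\nu\xi V\phi,\qquad Qx=Jw+\nu\xi V(S^*)^{-1}\phi .
\]
By \eqref{pert},
\[
\ip x{Px}-\ell\|Px\|^2=(\nu-\ell\nu^2)|\xi|^2,\qquad
\ip w{Qx}-\ell\|Qx\|^2\ge(\nu-4\nu^2-4\ell\nu^2)|\xi|^2 .
\]
Both right sides are at least $\nu|\xi|^2/2=\ell\tau^2|\xi|^2$. In $\cX=\C^k\times\C$, set
\[
\mathbf x=(x,0),\qquad\mathbf u=(Px,\tau\xi),\qquad\mathbf v=(-Qx,\tau\xi).
\]
Since $2\mathbf u-\mathbf x=(-w,2\tau\xi)$, the triple $(\mathbf x,\mathbf u,\mathbf v)$ is admissible. It depends linearly on $x$. Therefore, as $x$ varies, the pairs $(\mathbf u,\mathbf x-\mathbf u)$ and $(\mathbf v,2\mathbf u-\mathbf x-\mathbf v)$ form the graphs of two $\mu$-strongly monotone operators. Let $\gamma A$ and $\gamma B$ be maximal $\mu$-strongly monotone extensions of them.

For this instance $u(\mathbf x)=\mathbf u$ and $v(\mathbf x)=\mathbf v$. In particular, $0$ is a fixed point and $u^*=0$. The subspace $\C^k\times\{0\}$, which we identify with $\C^k$, is invariant under $T$. On it,
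\[
Tx=x-\theta(P+Q)x=T_0x-\theta\nu\xi Y\phi,\qquad Y:=V\left(S+(S^*)^{-1}\right).
\]
The matrix $Y$ is diagonal and $\|Y\|\le3$.

\smallskip\noindent\emph{Step 3: the trajectory.}
Start from $x_0=U^{-(k-1)}\phi$, so that $d_0\le1$, and let $\xi_t=\phi^*x_t$. The last coordinate of $u_{t+1}+v_{t+1}$ is $2\tau\xi_t$. Identity \eqref{diss} holds for every fixed point, and for the fixed point $0$ it gives
\[
\|x_t\|\le1,\qquad\sum_{t\ge0}|\xi_t|^2\le\frac1{4\theta\mu\tau^2}=\frac\ell{2\theta\mu\nu}.
\]
Unrolling the recursion, we have
\[
x_{k-1}-\phi=\sum_{t=0}^{k-2}U^{k-2-t}(T_0-U)x_t-\theta\nu Y\sum_{t=0}^{k-2}\xi_tU^{k-2-t}\phi .
\]
By \eqref{pars} and the choice of $\nu$,
\[
\|x_{k-1}-\phi\|\le\frac14+3\theta\nu\sqrt{\frac{n\ell}{2\theta\mu\nu}}=\frac12 .
\]
Hence $|\xi_{k-1}|\ge1/2$ and $\|u_k-u^*\|\ge\tau/2$. In particular $d_0>0$, and $E_k\ge\tau/2$. Finally, $\tau$ is a constant multiple of $n^{-1/2}$, which has order $k^{-1/(2p)}$.
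\end{proof}

\subsection{A faster rate for subdifferentials}

The operators in \eqref{rot} are not subdifferentials when $s\neq0$, and the next result shows that this is essential. An $o(1/k)$ residual was obtained in \cite{DY2} for the DR method with one smooth function and a restricted stepsize. As in that paper, and in the analysis of the DR envelope in \cite{PSB}, we use a Lyapunov function that contains function values.

\begin{theorem}\label{thm:sub}
Assume in addition that $A=\partial f_A$ and $B=\partial f_B$, where $f_A,f_B$ are proper, lower semicontinuous and $\beta$-strongly convex. There is a constant $C=C(\mu,\theta)$ such that
\[
\sum_{k\ge1}k\|r_k\|^2\le Cd_0^2 .
\]
Consequently $\|r_k\|\le\sqrt{2C}\,d_0/k$ for all $k$, $\|r_k\|=o(1/k)$, and $\|u_k-u^*\|=o(1/\sqrt k)$.
\end{theorem}

\begin{proof}
After a translation, and after adding opposite linear terms and suitable constants to $f_A$ and $f_B$, we may assume that $x^*=u^*=0$ and $f_A(0)=f_B(0)=0$. The functions $\psi_A=\gamma f_A-\frac\mu2\|\cdot\|^2$ and $\psi_B=\gamma f_B-\frac\mu2\|\cdot\|^2$ are then convex and nonnegative, and they vanish at $0$. Moreover,
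\[
s_k:=x_{k-1}-\ell u_k\in\partial\psi_A(u_k),\qquad t_k:=2u_k-x_{k-1}-\ell v_k\in\partial\psi_B(v_k).
\]
Let $w_k=u_k+v_k$. The triple $(-\theta r_k,\Delta u_k,\Delta v_k)$ is admissible; let $\Psi_k\ge0$ be the value of $\Phi$ on it. By \eqref{diss} and \eqref{id2},
\begin{equation}\label{two}
\sum_{k\ge1}\left(2\Phi_k+\mu\|w_k\|^2\right)\le\frac{d_0^2}\theta,\qquad
2\Psi_k+\mu\|\Delta w_k\|^2\le\theta\left(\|r_k\|^2-\|r_{k+1}\|^2\right).
\end{equation}

We also need a bound on $\Delta r_k$ that survives when $\eta=0$. Every admissible triple, with $r=u-v$ and $w=u+v$, satisfies
\[
\Phi\ge\Phi_A-\Phi_B=\ip xw+\tfrac12\|r\|^2-\tfrac12\|w\|^2-\ell\ip rw .
\]
Applying this to the triple above and using $\ell\ip rw\le\frac14\|r\|^2+\ell^2\|w\|^2$, we get
\begin{equation}\label{dr}
\|\Delta r_k\|^2\le4\Psi_k+4\theta\|r_k\|\,\|\Delta w_k\|+(4\ell^2+2)\|\Delta w_k\|^2 .
\end{equation}

Let $F_k=\ip{s_k}{u_k}-\psi_A(u_k)+\ip{t_k}{v_k}-\psi_B(v_k)$, so that $0\le F_k\le\Phi_k$. The subgradient inequalities at $u_k$ and $v_k$ give
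\begin{align*}
\Delta F_k&\le\ip{u_{k+1}}{\Delta s_k}+\ip{v_{k+1}}{\Delta t_k}\\
&=-\ip{r_{k+1}}{\theta r_k+2\Delta u_k}-(\ell-2)\ip{u_{k+1}}{\Delta u_k}-\ell\ip{v_{k+1}}{\Delta v_k}.
\end{align*}
Define
\[
L_k:=F_k+\frac{\ell-2}2\|u_k\|^2+\frac\ell2\|v_k\|^2=F_k+\frac\mu4\left(\|w_k\|^2+\|r_k\|^2\right)-\frac12\ip{r_k}{w_k}.
\]
Since $2\ip{z_{k+1}}{\Delta z_k}=\|z_{k+1}\|^2-\|z_k\|^2+\|\Delta z_k\|^2$ for any sequence, and $\ell\ge1$, it follows that
\[
\Delta L_k\le-\ip{r_k+\Delta r_k}{\theta r_k+2\Delta u_k}+\tfrac12\|\Delta u_k\|^2 .
\]
Substitute $2\Delta u_k=\Delta r_k+\Delta w_k$. We apply Young's inequality, then \eqref{dr} with Young's inequality once more, and finally \eqref{two}, to obtain
\begin{align*}
\Delta L_k&\le-\tfrac\theta2\|r_k\|^2+C_1\left(\|\Delta r_k\|^2+\|\Delta w_k\|^2\right)\\
&\le-\tfrac\theta4\|r_k\|^2+C_2\left(\Psi_k+\|\Delta w_k\|^2\right)
\le-\tfrac\theta4\|r_k\|^2+C_3\left(\|r_k\|^2-\|r_{k+1}\|^2\right).
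\end{align*}
By \eqref{two}, $\|r_k\|$ is nonincreasing, so we may take $C_3\ge1/(4\mu)$. Then $L_k+C_3\|r_k\|^2\ge0$ for all $k$, and summation gives
\begin{equation}\label{tail}
\frac\theta4\sum_{i\ge k}\|r_i\|^2\le L_k+C_3\|r_k\|^2\le C_4\left(\Phi_k+\|w_k\|^2+\|r_k\|^2\right).
\end{equation}
For $k=1$, this inequality, \eqref{two} and $\theta\|r_1\|\le2d_0$ yield $\sum_i\|r_i\|^2\le C_5d_0^2$. Summing \eqref{tail} over $k$ and using \eqref{two} again proves the first assertion.

The bounds on $\|r_k\|$ follow from its monotonicity, by summing over $1\le i\le k$ and over $k/2\le i\le k$, respectively. The last assertion follows from $\mu\|u_k-u^*\|^2\le d_0\|r_k\|$.
\end{proof}

The operators in \eqref{huber} are subdifferentials, so the order $1/k$ of the uniform bound in Theorem \ref{thm:sub} is optimal.

\section{Concluding remarks}\label{sec:con}

Under the hypotheses of \cite{MS}, we have computed the worst-case residual of the relaxed PR method and the best constants in its ergodic bounds. Table \ref{tab} compares the results for $\beta>0$.

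\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}\hline
Quantity & $\theta$ & \cite{MS} & This paper\\\hline\hline
Residual & as in \eqref{cond} & upper bound if $\theta<2+\mu$ & exact value \eqref{exact}\\\hline
Residual & $(0,2+\mu)$ & $O(k^{-1/2})$ & $\sim(\ee\theta\eta k)^{-1/2}$\\\hline
Residual & $2+\mu$ & no rate & $\sim(\ee\theta\mu k/2)^{-1/4}$\\\hline
Constant for $\varepsilon_k'+\varepsilon_k''$ & $(0,2+\mu]$ & from $3$ to $9/2$ & $2$, optimal\\\hline
$\|u_k-u^*\|$ & $(0,2+\mu)$ & no rate & $\Theta(k^{-1/4})$\\\hline
$\|u_k-u^*\|$ & $2+\mu$ & no rate & $\Theta(k^{-1/8})$\\\hline
Residual, subdifferentials & $(0,2+\mu]$ & $O(k^{-1/2})$ if $\theta<2+\mu$ & $\Theta(k^{-1})$\\\hline
\end{tabular}
\caption{Worst-case behavior of \eqref{PR} for $d_0=1$, $\mu=\gamma\beta>0$ and $\eta=2+\mu-\theta$.}\label{tab}
\end{table}

For general operators, the best relaxation parameter depends on the output that is used. The choice $\theta=1+\mu/2$ is asymptotically optimal for the residual of the last iterate. The choice $\theta=2+\mu$ is optimal for the ergodic bounds, although it is the slowest one for the last iterate. Two quantities remain undetermined: the value of $R_k$ at finite $k\geq 2$ when \eqref{cond} fails, and the best constants in Section \ref{sec:last}.

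\end{document}
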